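# Fixed-Stencil Schemes for Bellman Equations Beyond the Monotone Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give finite-difference schemes on a fixed stencil that converge at a nearly optimal rate to the viscosity solution of a discounted, periodic Bellman equation. The diffusion may be controlled, anisotropic and degenerate. Our first scheme, Reliable Finite Differences (RFD), takes any consistent stencil, monotone or not, and maximizes the estimate subject to discrete Bellman inequalities. In the standard Lipschitz setting, a stencil of order $p$ and mesh $h$ gives uniform error $O(h^{p/(p+2)}\log(1/h))$. Every convergence exponent below $1$ is therefore attainable, and no method can exceed $1$. To our knowledge, the best previous exponents were $1/2$ for diffusions of a special form and $1/5$ in general, the latter with stencils of unbounded width. Our second scheme, Conservative RFD (CRFD), needs no optimization solver. In dimension $d$, with finitely many controls, it reaches tolerance $\mathrm{tol}$ in $\mathrm{tol}^{-d-5-o(1)}$ operations, against a lower bound of order $\mathrm{tol}^{-d}$.

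## 1 INTRODUCTION

Computing the value function of a controlled diffusion is difficult when the diffusion can degenerate. The value function is then typically no better than Lipschitz, and a consistent discretization of its Bellman equation may be unstable or converge to the wrong function. The usual safeguard is to make the scheme *monotone*, so that it describes a controlled Markov chain (Barles and Souganidis, 1991; Kushner and Dupuis, 2001).

Monotonicity has two long-standing costs, surveyed by Feng et al. (2013) and Neilan et al. (2017). The first is width. In dimension two or more, no fixed stencil supports a monotone, consistent discretization of all diffusion matrices (Motzkin and Wasow, 1952). The second is accuracy. For Lipschitz data, the rate $h^{1/2}$ is known for diffusions that decompose along fixed grid directions (Krylov, 2005), and it is sharp for those schemes (Dong and Krylov, 2005). For general diffusions, wide-stencil schemes have the guarantee $h^{1/5}$ (Debrabant and Jakobsen, 2013).

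This leaves two questions. (i) Can a scheme on a fixed stencil have a convergence rate for all degenerate Bellman equations with Lipschitz data? (ii) Can a local scheme beat the exponent $1/2$ on this class, and by how much?

We settle both for discounted periodic problems, starting from an idea in reinforcement learning. Eshwar et al. (2025) face a similar loss of monotonicity when policy iteration uses function approximation. Their Reliable Policy Iteration (RPI) imposes a Bellman inequality as a constraint and moves as far upward as that constraint allows. The approximation itself then need not preserve order. We apply this principle to finite differences. Our contributions are the following.

1. **Algorithms:** RFD (Algorithm 1) is a linear program with local constraints, built from an arbitrary consistent stencil. CRFD (Algorithm 2) replaces the solver by small single-node moves.

2. **RFD Guarantees:** In the Lipschitz setting, RFD has error $O(h^{p/(p+2)})$ in every $\ell_r$ norm with $r<\infty$, and the same error up to a logarithm in the maximum norm (Theorem 3.2). Centered differences already give exponent $1/2$ for every diffusion matrix. Fourth-order differences give $2/3$.

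3. **Optimality:** The limiting exponent $1$ cannot be exceeded (Proposition 3.3).

4. **CRFD Guarantees:** CRFD has the same accuracy. Its work is the number of nodes times a power of $1/h$ that does not depend on the dimension (Theorem 3.4).

## 2 RELATED WORK

Earlier approaches fall into four groups.

**Monotone Schemes.** Crandall and Lions (1984) proved the rate $h^{1/2}$ for first-order equations. For second-order equations, Krylov (1997, 2000) introduced the method of shaking the coefficients and mollifying, which produces a smooth subsolution near the true solution. We use his construction in Lemma A.2. It bounds the error on one side. The other side has required either regularity of the discrete solution (Krylov, 2005) or an approximation by switching systems, which gives exponent $1/5$ (Barles and Jakobsen, 2005). Better rates are known under extra assumptions, such as uniform ellipticity or semiconcavity, that we do not make.

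**Non-Monotone Schemes.** Filtered schemes stay close to a monotone scheme and inherit its convergence theory and its stencil (Froese and Oberman, 2013; Bokanowski et al., 2018). Smears and Süli (2014) obtain high order under uniform ellipticity and the Cordes condition. The closest work on question (i) is that of Feng and Lewis (2021), who prove convergence of a stabilized narrow-stencil method under structural conditions on the operator. We know of no rate for such a method on the degenerate Lipschitz class.

**Linear Programming Formulations.** Optimizing over Bellman inequalities is classical (Manne, 1960; de Farias and Van Roy, 2003). For diffusions, the value function is the supremum of its smooth subsolutions (Fleming and Vermes, 1989). Numerical methods based on such duality impose the differential inequality on polynomials or other basis functions (Lasserre et al., 2008; Han and Van Roy, 2011; Wei et al., 2026). We impose finitely many non-monotone difference inequalities per control.

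**Reliable Policy Iteration.** Eshwar et al. (2025) prove three facts that guide our analysis. Feasible estimates are lower bounds, the farthest feasible estimate in $\ell_1$ is also the closest to the target, and the limit leaves no room for a strict improvement in all coordinates. Their constraint uses the exact Bellman operator, which is monotone. Ours does not, so the first fact needs a new proof. We also make the third quantitative, in the spirit of the bump argument in Perron's method (Crandall et al., 1992), to obtain uniform accuracy.

## 3 PROBLEM FORMULATION, PROPOSED ALGORITHMS, AND MAIN RESULTS

Section 3.1 fixes the setting, and Sections 3.2 and 3.3 present the two schemes. Complete proofs are in Appendix A.

### 3.1 Setup and Problem Formulation

Let $\mathcal A$ be a compact metric space of controls. The diffusion matrix $\sigma(x,a)\in\mathbb R^{d\times d'}$, the drift $b(x,a)\in\mathbb R^d$ and the cost $\ell(x,a)\in\mathbb R$ are continuous and $\mathbb Z^d$-periodic in $x$. The generator with coefficients frozen at $y$ is
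$$
\mathcal L^{y,a}\phi(x)=\tfrac12\operatorname{tr}\big(\sigma\sigma^\top(y,a)D^2\phi(x)\big)+b(y,a)\cdot D\phi(x).
$$
Our goal is to compute the periodic viscosity solution $u$ of
$$
\max_{a\in\mathcal A}\big\{\lambda u(x)-\mathcal L^{x,a}u(x)-\ell(x,a)\big\}=0. \tag{1}
$$
This solution is the minimal expected cost with discount rate $\lambda$.

**Assumption 3.1.** Uniformly in $a$, the maps $\sigma$ (in Frobenius norm) and $b$ are Lipschitz in $x$ with constants $L_\sigma$ and $L_b$. For some $\theta\in(0,1]$, the cost $\ell$ is $\theta$-Hölder in $x$ with constant $L_\ell>0$, and
$$
\lambda>\theta\lambda_0,\qquad \lambda_0:=\tfrac12L_\sigma^2+L_b .
$$

The *Lipschitz setting* is the case $\theta=1$. For Lipschitz data and an arbitrary $\lambda>0$, the assumption holds with some $\theta>0$.

**Stencils.** Let $h=1/n$ with $n\ge2$. A grid function is a $\mathbb Z^d$-periodic function on $h\mathbb Z^d$. Sums over nodes run over the $N=n^d$ nodes of one period, and $\|v\|_r^r=N^{-1}\sum_x|v(x)|^r$.

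Fix an integer $p\ge1$. A *stencil of order $p$* consists of formulas
$$
D_i^hv(x)=h^{-1}\sum_z w_i(z)\,v(x+hz),\qquad D_{ik}^hv(x)=h^{-2}\sum_z w_{ik}(z)\,v(x+hz),
$$
with fixed, finitely supported weights on $\mathbb Z^d$. We require $D^h_i=\partial_i$ on polynomials of degree at most $p$, and $D^h_{ik}=\partial_i\partial_k$ on polynomials of degree at most $p+1$. There is no sign or stability condition.

Centered differences have $p=2$, and differentiating a tensor-product Lagrange interpolant gives any $p$. Replacing the derivatives in $\mathcal L^{y,a}$ by these formulas defines $\mathcal L_h^{y,a}$.

**Scales.** Set
$$
q=p+2,\qquad \varepsilon=1/\lfloor n^{p/q}\rfloor,\qquad t=h/\varepsilon,\qquad \eta=\varepsilon^\theta .
$$
Then $h\le\varepsilon\le1$, and
$$
h^{p/q}\le\varepsilon\le2h^{p/q},\qquad 2^{-q}h^2\le t^q\le h^2. \tag{2}
$$
In particular, $\eta\le 2h^{\theta p/(p+2)}$.

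Let $\Delta_iv(x)=v(x+he_i)-v(x)$, and write $\Delta^\beta=\prod_i\Delta_i^{\beta_i}$ for a multi-index $\beta$.

Constants denoted by $C$ may change from line to line. They depend only on $d$, the stencil, the constants in Assumption 3.1, the suprema of $|\sigma|,|b|,|\ell|$, and, where it is involved, the parameter $K$ below. They do not depend on $h$ or on the number of controls.

### 3.2 Reliable Finite Differences (RFD)

> **Algorithm 1: RFD**
>
> **Input:** a stencil of order $p$, a mesh $h$, and a constant $K$.
>
> Maximize $\sum_x v(x)$ over grid functions $v$, subject to the following constraints at every node $x$.
>
> **Bellman constraints:** for all $a\in\mathcal A$ and all $y\in\varepsilon\mathbb Z^d$ with $|y-x|_\infty\le2\varepsilon$,
> $$\lambda v(x)-\mathcal L_h^{y,a}v(x)\le \ell(y,a). \tag{3}$$
> **Difference bounds:** for all $1\le|\beta|\le q$,
> $$|\Delta^\beta v(x)|\le K\eta\,t^{|\beta|}. \tag{4}$$
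> **Output:** any feasible $v_h$ whose objective is within $\eta$ of the maximum.

Each constraint involves only unknowns within a fixed number of grid steps of $x$. Each node uses at most $5^d$ coefficient locations $y$. For finite $\mathcal A$, this is a sparse linear program with $N$ variables and $O(|\mathcal A|N)$ constraints.

**Theorem 3.2 (RFD with an arbitrary stencil).** *Under Assumption 3.1, there is a constant $K_0$ such that the following claims hold for every fixed $K\ge K_0$ and all $n\ge2$.*

1. *The program is feasible and its maximum is attained.*
2. *Every feasible $v$ satisfies $v\le u+C\eta$ at all nodes.*
3. *Every output satisfies, for $1\le r<\infty$,*
$$
\|v_h-u\|_r\le C\,r\,h^{\frac{\theta p}{p+2}},\qquad \|v_h-u\|_\infty\le C\,h^{\frac{\theta p}{p+2}}\log\frac1h. \tag{5}
$$
4. *The envelope $U_h(x)=\sup\{v(x):v\text{ feasible}\}$ satisfies $\|U_h-u\|_\infty\le Ch^{\theta p/(p+2)}$.*

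The exponent tends to $\theta$ as $p$ grows. A standard hidden-bump argument shows that this limit is the best possible.

**Proposition 3.3 (Limit on the exponent).** *There are fixed $\mathcal A,\sigma,b,\lambda$, with $\mathcal A$ finite, for which the following holds. Any deterministic method that evaluates the data at no more than $N$ locations has error at least $c_dN^{-\theta/d}$ in estimating $u(0)$, for some cost satisfying Assumption 3.1 with $L_\ell=1$. Here $c_d>0$ depends only on $d$.*

**Discussion.**

1. **Consistency suffices.** One stencil works for all diffusion matrices, including rank-one matrices in directions not aligned with the grid. This answers question (i). The obstruction of Motzkin and Wasow does not apply, because (3) need not be monotone.

2. **High order helps on rough solutions.** The solution may have kinks, yet the exponent increases with $p$. With Proposition 3.3, this answers question (ii): the supremum of the attainable exponents is $\theta$.

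3. **An average objective gives uniform accuracy.** On vectors above a fixed reference, our objective is the $\ell_1$ distance from that reference up to a constant, as in RPI. A projection argument therefore bounds the mean error. The maximum error is harder, since the feasible set need not be closed under pointwise maxima.

### 3.3 Conservative RFD (CRFD)

Now let $\mathcal A$ be finite. Write the constraints of Algorithm 1 as $c_j(v)\le0$, where each $c_j$ has one of the forms
$$
\frac{\lambda v(x)-\mathcal L_h^{y,a}v(x)-\ell(y,a)}{\eta},\qquad \pm\frac{\Delta^\beta v(x)}{\eta\,t^{|\beta|}}-K. \tag{6}
$$
We call $x$ the *base node* of constraint $j$ and denote it by $x_j$. We also use this notation in the proofs when $\mathcal A$ is infinite. Let $M=O(|\mathcal A|)$ be the largest number of constraints with a common base node.

> **Algorithm 2: CRFD**
>
> **Input:** the input of Algorithm 1 and a small constant $\kappa>0$.
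>
> Set $\Lambda=\log\big(MN/(\kappa\eta)\big)$, $\ \alpha=\kappa\eta h^4/\Lambda$, and
> $$J(v)=\sum_xv(x)-\sum_je^{\Lambda c_j(v)}.$$
> Start from the constant function $v_0=-(\|\ell\|_\infty+1)/\lambda$.
>
> **While** changing one nodal value by $\pm\alpha$ raises $J$ by at least $\alpha/12$, make such a change.
>
> **Output:** the final grid function $v_h$.

**Theorem 3.4 (CRFD accuracy and work).** *Under Assumption 3.1, fix $K\ge K_0$ and a sufficiently small constant $\kappa$. For every $n\ge2$ and every order of moves, CRFD stops after*
$$
O\big(h^{-d-4}\,\eta^{-1}\log(|\mathcal A|/h)\big)
$$
*moves, and its output satisfies (5). After $O(|\mathcal A|N)$ initial work, each move takes $O(|\mathcal A|)$ arithmetic operations and exponentials.*

**Remark 3.5 (Comparison of work).** Take $\theta=1$. Up to logarithms, CRFD reaches uniform error $\mathrm{tol}$ with work
$$
|\mathcal A|\cdot\mathrm{tol}^{-1-(d+4)(1+2/p)}.
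$$
The exponent tends to $d+5$ as $p$ grows, while Proposition 3.3 forces an exponent of at least $d$. The earlier guarantees $h^{1/5}$ and $h^{1/2}$ call for $\mathrm{tol}^{-5d}$ and $\mathrm{tol}^{-2d}$ nodes, before any solver cost. For large $p$, our total work is below the first count when $d\ge2$ and below the second when $d\ge6$.

**Remark 3.6.** Exponential penalties are a standard tool for linear programs (Plotkin et al., 1995) and for subsolutions of Hamilton–Jacobi equations (Evans, 2003). What Theorem 3.4 adds is that a coarse local stopping test controls the error at every node.

## 4 PROOF SKETCHES

*Sketch of Proof of Theorem 3.2.*

**(1) Feasibility.** Krylov's construction gives a subsolution within $O(\eta)$ of $u$ whose $k$-th derivatives are $O(\eta\varepsilon^{-k})$. Its truncation error is $O(\eta h^p\varepsilon^{-p-2})=O(\eta)$. Lowering it by $O(\eta)$ gives a strictly feasible $\psi$.

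**(2) Lower-bound property.** Near a point $y$, a feasible $v$ satisfies the same constant-coefficient inequality at every node. Constant-coefficient differences commute with mollification, whatever the signs of their weights. The mollified $v$ thus satisfies the inequality too, and it is smooth enough for consistency to apply. The comparison principle for the *differential* equation then gives $v\le u+O(\eta)$.

**(3) Uniform error.** Put $E=\exp((\psi-v)/(B\eta))$ for a large constant $B$. We show that $E-2$ is a feasible direction at $v$. Locally, this direction moves $v$ towards $\psi$, and its second-order term has the favorable sign because the exponential is convex. The bounds (4) make this chain-rule calculation valid for a non-monotone stencil. At a near-maximizer the direction gives almost no gain, so $E$ has bounded mean. This implies (5).

**(4) Envelope.** The envelope lies between $\psi$ and $u+O(\eta)$. ∎

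*Sketch of Proof of Theorem 3.4.* The penalty keeps every iterate nearly feasible, so $J$ stays within a range of size $O(N)$. This bounds the number of moves. At termination, each partial derivative of $J$ is small compared with one plus the nearby penalty weights. Pairing the gradient with $E-2$ again bounds the mean of $E$. ∎

## 5 CONCLUSION

Maximizing under Bellman inequalities turns every consistent stencil into a convergent scheme for degenerate Bellman equations. The resulting exponents approach the best possible one, and small local moves suffice to achieve them.

The results have limits. They concern stationary periodic problems, and they use convexity of the operator, so they do not cover Isaacs equations. The exponent $\theta$ is approached but not attained, and we prove no faster rate for smooth solutions. The constants grow with $p$ and $d$, and we have not tested the schemes numerically.

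# Appendix

## A PROOFS

We use three published facts.

**(F1)** Under Assumption 3.1, an equation of the form (1) has a unique continuous periodic viscosity solution, and it equals the optimal discounted cost (Crandall et al., 1992; Fleming and Soner, 2006).

**(F2)** Let $w_1,w_2$ be continuous and $\varphi\in C^2$. Suppose $w_1(x)-w_2(x')-\varphi(x-x')$ has a maximum at $(x,x')$. Put $\xi=D\varphi(x-x')$ and $Z=D^2\varphi(x-x')$. For each $\iota>0$ there are symmetric matrices $X,X'$ such that $(\xi,X)$ lies in the closed superjet of $w_1$ at $x$, $(\xi,X')$ lies in the closed subjet of $w_2$ at $x'$, and
$$
z^\top Xz-z'^\top X'z'\le(z-z')^\top(Z+2\iota Z^2)(z-z')\qquad\text{for all }z,z'\in\mathbb R^d
$$
(Crandall et al., 1992, Theorem 3.2).

**(F3)** For fixed $(y,a)$, a continuous viscosity subsolution of $\lambda w-\mathcal L^{y,a}w=\ell(y,a)$ in an open set is also a distributional subsolution there (Ishii, 1995).

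We also record two elementary estimates. Fix an integer $R\ge q$ such that the stencil weights are supported in $[-R,R]^d$. Suppose $|D^k\phi|\le m\varepsilon^{-k}$ on $x+[-Rh,Rh]^d$ for $k=p+1,p+2$. Taylor's theorem and (2) give
$$
|\mathcal L_h^{y,a}\phi(x)-\mathcal L^{y,a}\phi(x)|\le Cm\,h^p\varepsilon^{-p-2}\le Cm. \tag{7}
$$

Next, fix a smooth probability density $\rho$ with compact support in $(-1,1)^d$, and put $\rho_\varepsilon=\varepsilon^{-d}\rho(\cdot/\varepsilon)$. Suppose $|f(x')-f_0|\le m$ whenever $|x'-x|_\infty\le\varepsilon$, for some number $f_0$. Since the derivatives of $\rho$ integrate to zero,
$$
|\rho_\varepsilon*f(x)-f_0|\le m,\qquad |D^k(\rho_\varepsilon*f)(x)|\le Cm\,\varepsilon^{-k}\quad(1\le k\le q). \tag{8}
$$

We begin with a form of the standard continuous-dependence estimate. Let
$$
F(y,r,\xi,X)=\max_a\big\{\lambda r-\tfrac12\operatorname{tr}(\sigma\sigma^\top(y,a)X)-b(y,a)\cdot\xi-\ell(y,a)\big\}.
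$$
With $\delta=3\sqrt d\,\varepsilon$, define the continuous operators
$$
F^-(x,\cdot)=\min_{|y-x|\le\delta}F(y,\cdot),\qquad F^+(x,\cdot)=\max_{|y-x|\le\delta}F(y,\cdot).
$$
Since $F^-\le F\le F^+$, the function $u$ is a subsolution of $F^-=0$ and a supersolution of $F^+=0$.

**Lemma A.1.** *Let $w_1$ be a subsolution of $F^-=0$ and $w_2$ a supersolution of $F^+=0$, both continuous and periodic. Then, for all $x,x'$,*
$$
w_1(x)-w_2(x')\le C(|x-x'|+\varepsilon)^\theta .
$$

*Proof.* Choose $\nu>1$ with $\lambda>\theta\nu^2\lambda_0$, and set
$$
\mu=\frac2{\nu-1},\qquad C_0=\frac{\nu L_\ell}{\lambda-\theta\nu^2\lambda_0},\qquad \varphi(z)=C_0\big(|z|^2+\mu^2\delta^2\big)^{\theta/2}.
$$
By periodicity and the growth of $\varphi$, the function $w_1(x)-w_2(x')-\varphi(x-x')$ attains its maximum at some $(x,x')$. It suffices to show that this maximum is at most zero.

Let $s=(|x-x'|^2+\mu^2\delta^2)^{1/2}$. In the notation of (F2),
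$$
|\xi|\le C_0\theta s^{\theta-1},\qquad Z\preceq C_0\theta s^{\theta-2}I.
$$
The two viscosity inequalities give points $y,y'$, within $\delta$ of $x,x'$ respectively, such that
$$
F(y,w_1(x),\xi,X)\le0\le F(y',w_2(x'),\xi,X').
$$
Note that $|y-y'|\le|x-x'|+2\delta\le\nu s$.

Take a maximizing control $a$ on the right, use the same control on the left, and subtract. Applying (F2) to the columns of $\sigma(y,a)$ and $\sigma(y',a)$ gives
$$
\lambda\big(w_1(x)-w_2(x')\big)\le\tfrac12\big(C_0\theta s^{\theta-2}+2\iota\|Z\|^2\big)L_\sigma^2\nu^2s^2+C_0\theta L_b\nu s^\theta+L_\ell\nu s^\theta .
$$
As $\iota\downarrow0$, the right side tends to at most
$$
(C_0\theta\nu^2\lambda_0+\nu L_\ell)s^\theta=\lambda C_0s^\theta=\lambda\varphi(x-x').
$$
This proves the claim. ∎

The next lemma is Krylov's construction, adapted to our constraints.

**Lemma A.2 (A strictly feasible approximation).** *There are a constant $K_0\ge3$ and a grid function $\psi$ such that $\|\psi-u\|_\infty\le C\eta$ and, whenever $K\ge K_0$, $c_j(\psi)\le-3$ for all $j$.*

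*Proof.* The equation $F^+=0$ has the form (1), with controls $(a,e)$, $|e|\le\delta$, and coefficients evaluated at $x+e$. It satisfies Assumption 3.1 with the same constants. Let $u^+$ be its solution, given by (F1).

Both $u$ and $u^+$ are subsolutions of $F^-=0$ and supersolutions of $F^+=0$. Applying Lemma A.1 in both orders gives
$$
|u^+(x')-u(x)|\le C\eta\qquad\text{whenever }|x'-x|_\infty\le\varepsilon.
$$
By (8), the function $W=\rho_\varepsilon*u^+$ satisfies $|W-u|\le C\eta$ and $|D^kW|\le C\eta\varepsilon^{-k}$ for $1\le k\le q$. Hence, with a constant $C_1$ independent of $K$,
$$
|\Delta^\beta W|\le h^{|\beta|}\sup|\partial^\beta W|\le C_1\eta t^{|\beta|}\qquad(1\le|\beta|\le q).
$$
Set $K_0=C_1+3$.

Now fix $(y,a)$. In the open cube $|x-y|_\infty<3\varepsilon$, the function $u^+$ is a viscosity subsolution of $\lambda w-\mathcal L^{y,a}w=\ell(y,a)$. By (F3), and because the coefficients are constant,
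$$
\lambda W(x)-\mathcal L^{y,a}W(x)\le\ell(y,a)\qquad\text{for }|x-y|_\infty\le2\varepsilon .
$$
By (7), replacing $\mathcal L^{y,a}$ with $\mathcal L_h^{y,a}$ adds at most $C_2\eta$ to the left side. The restriction of $W-(C_2+3)\eta/\lambda$ to the grid is the required $\psi$. ∎

From now on, $K\ge K_0$ and $\psi$ are fixed. We next recover the lower-bound property without using monotonicity of the stencil.

**Lemma A.3 (Lower-bound property).** *If $s\ge0$ and $c_j(v)\le s$ for all $j$, then $v\le u+C(1+s)\eta$ at every node.*

*Proof.* Let $\pi(x)=h\lfloor x/h+1/2\rfloor$, taken coordinatewise, and put $\bar v=v\circ\pi$. The map $\pi$ commutes with translations by $h\mathbb Z^d$.

If $|x'-x|_\infty\le\varepsilon$, then $\pi(x)$ and $\pi(x')$ are joined by at most $2d/t$ grid steps. Each step changes $v$ by at most $(K+s)\eta t$. Thus $|\bar v(x')-\bar v(x)|\le2d(K+s)\eta$. By (8), the function $W=\rho_\varepsilon*\bar v$ satisfies
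$$
|W-\bar v|\le C(1+s)\eta,\qquad |D^kW|\le C(1+s)\eta\,\varepsilon^{-k}\quad(1\le k\le q). \tag{9}
$$

Fix any $x\in\mathbb R^d$, and let $y$ be a nearest point of $\varepsilon\mathbb Z^d$. For $|z|_\infty\le\varepsilon$,
$$
|\pi(x-z)-y|_\infty\le h/2+\varepsilon+\varepsilon/2\le2\varepsilon .
$$
So every such node carries a Bellman constraint with this same $y$. For each $a$, it follows that
$$
\lambda W(x)-\mathcal L_h^{y,a}W(x)=\int\rho_\varepsilon(z)\,\big(\lambda v-\mathcal L_h^{y,a}v\big)(\pi(x-z))\,dz\le\ell(y,a)+s\eta .
$$
By (7) and (9),
$$
F\big(y,W(x),DW(x),D^2W(x)\big)\le C(1+s)\eta.
$$
Hence $W-C(1+s)\eta/\lambda$ is a classical subsolution of $F^-=0$. Lemma A.1, with $w_2=u$ and $x'=x$, gives $W\le u+C(1+s)\eta$. The first bound in (9) finishes the proof. ∎

For the uniform error we need a discrete chain rule.

**Lemma A.4 (Chain rule).** *Let $0<\tau\le1$, and let $G$ be a grid function with $|\Delta^\beta G|\le\tau t^{|\beta|}$ for $1\le|\beta|\le q$. There is a constant $C_*$, independent of $\tau$ and $K$, such that at every node*
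$$
|\Delta^\beta e^G-e^G\Delta^\beta G|\le C_*\tau^2t^{|\beta|}e^G\qquad(1\le|\beta|\le q), \tag{10}
$$
$$
\mathcal L_h^{y,a}e^G\ge e^G\big(\mathcal L_h^{y,a}G-C_*\tau\big)\qquad\text{for all }y,a. \tag{11}
$$

*Proof.* Fix a node $x$. Put $\Phi(z)=G(x+hz)-G(x)$ for $z\in\mathbb Z^d$, and let $\chi(s)=e^s-1-s$. Then
$$
e^{G(x+hz)}=e^{G(x)}\big(1+\Phi(z)+\chi(\Phi(z))\big). \tag{12}
$$
Consider the Newton polynomial
$$
P(z)=\sum_{1\le|\beta|\le q}\Delta^\beta G(x)\prod_{i=1}^d\binom{z_i}{\beta_i}.
$$
By Newton's forward formula, $P=\Phi$ at all integer points $z\ge0$ with $|z|_1\le q$.

The unit-step differences of $\Phi-P$ of order less than $q$ therefore vanish at $0$. Those of order $q$ are bounded by $2\tau t^q$ everywhere. On $[-R,R]^d$, a difference of order $k<q$ is a signed sum of at most $dR$ differences of order $k+1$, taken along a lattice path from $0$. Downward induction on $k$ gives
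$$
|\Phi-P|\le2(dR)^q\,\tau t^q\qquad\text{on }\mathbb Z^d\cap[-R,R]^d. \tag{13}
$$

Only terms with $\beta\ge\gamma$ contribute to $\partial^\gamma P$. Since $t\le1$, we get $|\partial^\gamma P|\le C\tau t^{|\gamma|}$ on $[-R,R]^d$ for $0\le|\gamma|\le q$.

In the chain-rule expansion of $\partial^\gamma(\chi\circ P)$, one term is $\chi'(P)\,\partial^\gamma P$, and $|\chi'(P)|\le C\tau$. Every other term is a bounded factor times at least two derivatives of $P$ whose orders sum to $|\gamma|$. Thus
$$
|\partial^\gamma(\chi\circ P)|\le C\tau^2t^{|\gamma|}\qquad\text{on }[-R,R]^d,\quad1\le|\gamma|\le q. \tag{14}
$$

A forward difference of order at most $q$ at $0$ uses only points where $\Phi=P$. It is also bounded by the supremum of the corresponding derivative. So (12) and (14) give (10).

For (11), apply $\mathcal L_h^{y,a}$ to (12). The terms $1+\Phi$ contribute $e^{G(x)}\mathcal L_h^{y,a}G(x)$. In the remaining term, replace $\chi\circ\Phi$ by $\chi\circ P$. By (13) and (2), the resulting error is at most $Ch^{-2}\tau t^q\le C\tau$.

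It remains to bound $\mathcal L_h^{y,a}\Theta(x)$ from below, where $\Theta(x')=\chi\big(P((x'-x)/h)\big)$. By (14), the $k$-th derivatives of $\Theta$ are at most $C\tau^2\varepsilon^{-k}$ on $x+[-Rh,Rh]^d$. Hence (7) gives
$$
\mathcal L_h^{y,a}\Theta(x)\ge\mathcal L^{y,a}\Theta(x)-C\tau^2.
$$
Finally, $P(0)=0$, $\chi'(0)=0$ and $\chi''(0)=1$, so
$$
\mathcal L^{y,a}\Theta(x)=\tfrac12h^{-2}\,|\sigma(y,a)^\top DP(0)|^2\ge0 .
$$
This proves (11). ∎

Write $c_j'$ for the linear part of $c_j$, so that $c_j(v+\zeta)=c_j(v)+c_j'(\zeta)$.

**Lemma A.5 (Room to improve).** *There is a constant $B\ge2$ with the following property. Suppose $c_j(v)\le1$ for all $j$, and define*
$$
G=\frac{\psi-v}{B\eta},\qquad E=e^G,\qquad \zeta=B\eta\,(E-2),\qquad S=\sum_xE(x).
$$

1. *For every $j$, $\ c_j'(\zeta)\le-E(x_j)\,\big(2+c_j(v)\big)$.*
2. *We have $|\zeta|\le3B\eta E$. Also, $E(x)\le e^{dR}E(x_j)$ whenever constraint $j$ involves node $x$.*
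3. *If $S\le4N$, then $v$ satisfies the error bounds (5).*

*Proof.* The difference bounds for $\psi$ and $v$ give $|\Delta^\beta G|\le\tau t^{|\beta|}$ with $\tau=2K/B$. Lemmas A.2 and A.3 give $\psi-v\ge-C_3\eta$. Choose $B\ge2$ so large that
$$
\tau\le1,\qquad C_*\tau\le\lambda\log2,\qquad 2C_*K\tau\le1,\qquad C_3\le B\log2 .
$$

For the first statement, evaluate all functions at $x_j$. If $j$ is a Bellman constraint, then $c_j(\psi)-c_j(v)=B(\lambda G-\mathcal L_h^{y,a}G)$. By (11),
$$
\begin{aligned}
c_j'(\zeta)&=B\big[\lambda(E-2)-\mathcal L_h^{y,a}E\big]\\
&\le E\,\big(c_j(\psi)-c_j(v)\big)+B\lambda\big[e^G(1+C_*\tau/\lambda-G)-2\big].
\end{aligned}
$$
For any real $s$, the maximum of $e^g(1+s-g)$ over $g\in\mathbb R$ is $e^s$. The last bracket is therefore at most $e^{C_*\tau/\lambda}-2\le0$.

If $j$ is a difference bound, then (10) gives
$$
c_j'(\zeta)=\pm Bt^{-|\beta|}\Delta^\beta E\le E\,\big(c_j(\psi)-c_j(v)+C_*B\tau^2\big),
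$$
and $C_*B\tau^2=2C_*K\tau\le1$. In both cases, $c_j(\psi)\le-3$ yields the first statement.

For the second, $G\ge-\log2$ gives $E\ge1/2$, and so $|E-2|\le3E$. A node involved in constraint $j$ is at most $dR$ steps from $x_j$, and each step changes $G$ by at most $1$.

For the third, let $G_+=\max(G,0)$. Lemmas A.2 and A.3 give
$$
|v-u|\le C\eta+B\eta\,G_+.
$$
Since $G_+^r\le r^rE$, the bound $S\le4N$ implies $\|G_+\|_r\le4r$. It also implies $\|G_+\|_\infty\le\log(4N)\le(d+2)\log n$. Together with (2), these give (5). ∎

We can now prove the main results.

*Proof of Theorem 3.2.* The feasible set is closed, and it contains $\psi$ by Lemma A.2. Lemma A.3 with $s=0$ is the second claim. It bounds all coordinates from above, so the feasible functions with $\sum_xv(x)\ge\sum_x\psi(x)$ form a compact set. This proves the first claim. The fourth follows from $\psi\le U_h\le u+C\eta$.

For the third, apply Lemma A.5 to $v=v_h$, and let $\gamma=1/\max_xE(x)$. For every $j$,
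$$
c_j(v+\gamma\zeta)\le\big(1-\gamma E(x_j)\big)c_j(v)-2\gamma E(x_j)\le0 .
$$
So $v+\gamma\zeta$ is feasible. Since $v$ is within $\eta$ of the maximum, $\gamma B\eta(S-2N)\le\eta$. Therefore
$$
S-2N\le\frac{\max_xE(x)}{B}\le\frac S2 .
$$
Thus $S\le4N$, and Lemma A.5 gives (5). ∎

*Proof of Proposition 3.3.* Take $\lambda=1$, $\sigma=0$, $\mathcal A=\{0,\pm e_1,\dots,\pm e_d\}$ and $b(x,a)=a$. Run the method on $\ell=0$, for which $u=0$.

Split the unit torus into $(2\lceil N^{1/d}\rceil)^d>N$ equal cubes. One of them has no queried location in its interior. Let $z$ be its center and $r$ its half-width, so that $r\ge N^{-1/d}/8$. The cost
$$
\tilde\ell(x)=-\big(r-\operatorname{dist}(x,z+\mathbb Z^d)\big)_+^\theta
$$
is $\theta$-Hölder with constant $1$ and vanishes at all queried locations. The method therefore returns the same answer for $\tilde\ell$ as for $0$.

From the origin, a control can reach $z$ by time $d$ and remain there. Since $\tilde\ell\le0$, (F1) gives $\tilde u(0)\le-e^{-d}r^\theta$. On one of the two instances the error is at least $e^{-d}r^\theta/2$, which proves the claim with $c_d=e^{-d}/16$. ∎

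*Proof of Theorem 3.4.* The constants $C$ in this proof do not depend on $\kappa$. Take $\kappa\le1/e$, so that $\Lambda\ge1$.

**Step 1: Near-feasibility and number of moves.** The starting point has $c_j(v_0)\le-1$ for all $j$. Its total penalty is at most $MNe^{-\Lambda}\le1$, so $J(v_0)\ge-CN$. Since $J$ increases, the same lower bound holds for every iterate $v$.

Suppose an iterate has $s=\max_jc_j(v)\ge1$. Lemma A.3 and $\|u\|_\infty\le\|\ell\|_\infty/\lambda$ give
$$
-CN\le J(v)\le CN(1+s)-e^{\Lambda s}.
$$
Hence $e^{\Lambda s}\le C_4Ns$. On the other hand, $e^{\Lambda s}\ge se^\Lambda\ge sN/\kappa$. These bounds contradict each other when $\kappa<1/C_4$.

So every iterate has $\max_jc_j(v)<1$, and Lemma A.3 gives $J(v)\le CN$. Each move gains at least $\alpha/12$. There are thus at most $CN/\alpha$ moves, which is the stated bound.

The gain from a move at $x$ depends only on the $O(M)$ constraints involving $x$. A move changes these gains at only $O(1)$ nodes. Maintaining a list of acceptable moves therefore costs $O(MN)$ initially and $O(M)$ per move.

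**Step 2: The stopping condition.** Let $v$ be the output, and let $\mathbf 1_x$ be the indicator of node $x$. Define
$$
\omega_j=\Lambda e^{\Lambda c_j(v)},\qquad m_x=\sum_{j\text{ involving }x}\omega_j,\qquad g_x=1-\sum_j\omega_j\,c_j'(\mathbf 1_x).
$$
Here $g_x$ is the partial derivative of $J$ with respect to $v(x)$.

By (2) and (6), $|c_j'(\mathbf 1_x)|\le\Gamma:=C/(\eta h^2)$. For small $\kappa$ we have $\Lambda\alpha\Gamma\le1$. The inequality $e^s\le1+s+s^2$, valid for $|s|\le1$, then gives
$$
J(v\pm\alpha\mathbf 1_x)-J(v)\ge\pm\alpha g_x-\alpha^2\Lambda\Gamma^2m_x .
$$
At termination the left side is below $\alpha/12$ for both signs. Hence
$$
|g_x|\le\frac1{12}+\frac{C\kappa}{\eta}\,m_x. \tag{15}
$$

**Step 3: Accuracy.** Take $E$, $\zeta$ and $S$ from Lemma A.5, which applies by Step 1. Its first statement gives
$$
\sum_x\zeta(x)g_x\ge B\eta(S-2N)+\sum_j\omega_jE(x_j)\big(2+c_j(v)\big).
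$$
Each constraint involves $O(1)$ nodes, so its second statement and (15) give
$$
\sum_x\zeta(x)g_x\le\frac{B\eta}4S+CB\kappa\sum_j\omega_jE(x_j).
$$
Choose $\kappa$ so that $CB\kappa\le1$. Combining the two displays yields
$$
B\eta\Big(\frac34S-2N\Big)\le-\sum_j\omega_jE(x_j)\big(1+c_j(v)\big).
$$
With $s_j=-\Lambda(1+c_j(v))$, we have
$$
-\omega_j\big(1+c_j(v)\big)=e^{-\Lambda}s_je^{-s_j}\le e^{-\Lambda}.
$$
The right side of the preceding inequality is therefore at most $Me^{-\Lambda}S\le\kappa\eta S\le B\eta S/4$. It follows that $S\le4N$, and the third statement of Lemma A.5 gives (5). ∎
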